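\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\diamond$\medskip}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\cl}{\langle\Gamma\rangle}
\newcommand{\LL}{{\sf L}}
\newcommand{\NC}{{\sf NC}}
\newcommand{\PP}{{\sf P}}
\newcommand{\NP}{{\sf NP}}

\title{On the Parallel Complexity of Minimum Cost Homomorphism and
Valued Constraint Satisfaction Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fixed digraph $H$, the problem MinHOMP($H$) asks for a cheapest
homomorphism of an input digraph to $H$, given a cost for each vertex
and each possible image. It is a special case of the valued constraint
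satisfaction problem VCSP($\Gamma$), where $\Gamma$ is a finite set of
cost functions on a finite domain. The polynomial cases of both problems
are known. We ask which of them have fast parallel algorithms when
weights are written in binary.

We prove that, for every $\Gamma$, either the minimum cut problem
reduces to VCSP($\Gamma$), which is then \PP-hard, or finding an optimal
solution is equivalent, under logspace reductions with constantly many
rounds of queries, to finding a solution of an ordinary constraint
satisfaction problem. Hence membership in \NC\ for all valued problems
is determined by membership in \NC\ for decision problems without costs.
For MinHOMP($H$), and for all conservative and all finite-valued
languages, we obtain a full classification: each problem is solvable in
logarithmic space, \PP-complete or \NP-hard. We list the logspace cases
for multipartite tournaments with possible loops.
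\end{abstract}

\section{Introduction}

Gutin and Kim \cite{GK} determined the polynomial cases of the minimum
cost homomorphism problem for reflexive multipartite tournaments. They
also pointed out the variety of polynomial cases that appear for
digraphs with possible loops (w.p.l.). Their algorithms rest on Min-Max
orderings, and so on minimum cuts. Other targets, such as directed
cycles, need no cuts at all. In this paper we show that this distinction
runs through the whole theory of optimization with constraints: if a
language cannot encode minimum cuts, then optimizing is no harder than
satisfying constraints without costs.

A {\em homomorphism} of a digraph $D$ to a digraph $H$ is a map
$\sigma:V(D)\to V(H)$ that sends arcs to arcs. An instance of
MinHOMP($H$) consists of $D$ and integer costs $c_i(u)$, for $u\in V(D)$
and $i\in V(H)$. We must find a homomorphism minimizing
$\sum_u c_{\sigma(u)}(u)$, or report that there is none. The problem was
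introduced in \cite{GRYT}. In the {\em valued constraint satisfaction
problem} VCSP($\Gamma$) we minimize a weighted sum of functions from a
fixed set $\Gamma$, whose values are rational or infinite. If the only
values are $0$ and $\infty$, we get the ordinary problem CSP($\Gamma$).

The border between polynomial and \NP-hard cases is now known. It was
found for graphs in \cite{GHRY}, for digraphs by Hell and Rafiey
\cite{HR}, and for arbitrary relations with unary costs by Takhanov
\cite{Tak}. Conservative languages were classified in \cite{KZ} and
finite-valued languages in \cite{TZ}. Kolmogorov, Krokhin and
Rol\'{\i}nek \cite{KKR}, building on \cite{KO}, reduced the general
classification to that of ordinary CSPs, which was completed by Bulatov
\cite{Bul} and Zhuk \cite{Zhuk}.

Inside \PP, work has concentrated on problems without costs. Boolean
CSPs were classified in \cite{ABISV}. Larose and Tesson \cite{LT} gave
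general hardness criteria and conjectured characterizations of several
small classes. The list homomorphism problems solvable in logarithmic
space were determined for graphs in \cite{EKLT} and for digraphs in
\cite{EHLR}. The reduction of \cite{KKR} does not carry such results
over to optimization, because it solves a linear program, and linear
programming is \PP-complete. We know of no earlier classification inside
\PP\ for general valued languages, or for MinHOMP($H$).

Our main result, Theorem \ref{main}, is a counterpart of the theorem of
\cite{KKR} for parallel and space-bounded computation. It applies to
every finite language on a finite domain, with weights in binary. After
the usual passage to a core with constants, there is just one
obstruction: a product $\ell(x)\ell'(y)$ of two non-constant cost
functions, each available with both signs. If the language expresses a
product, it encodes minimum cuts. If it does not, an optimal solution
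can be computed in logarithmic space from constantly many rounds of
solutions to an ordinary CSP, and this CSP reduces back to the valued
problem. The algorithm solves no linear programs or flow problems.

Section \ref{secsearch} shows that, as far as \NC\ is concerned, it
suffices to decide this CSP. Section \ref{secdig} treats conservative
languages, for which the CSP is always solvable in logarithmic space. In
particular, MinHOMP($H$) is solvable in logarithmic space if $H$ has a
conservative Pixley polymorphism, and it is \PP-hard otherwise. For
graphs w.p.l.\ and for reflexive digraphs, this condition can be read
off the bipartite representation used in \cite{GK}.

Several ingredients come from earlier work. The closure operations and
the reduction to cores are standard \cite{CCJK,KO}. Terminal components
of digraphs defined by cost-decreasing operations are used in
\cite{TZ,KKR}. Lemma \ref{joint} is an analogue of J\'onsson's lemma
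from universal algebra. Forbidding products is similar in spirit to the
rectangularity condition for counting problems \cite{BD}.

\section{Additional Terminology and Notation}

Let $\Sigma$ be a finite set of {\em colors}. A {\em cost function} is a
map $f:\Sigma^n\to\mathbb{Q}\cup\{\infty\}$. Its {\em domain} $\dom f$
is the set where it is finite, and $\Opt f$ is the set of its minimizers
in $\dom f$. We identify a relation with the function that is $0$ on it
and $\infty$ elsewhere. We put $0\cdot\infty=\infty$, so that
$0\cdot f=\dom f$.

A {\em language} $\Gamma$ is a finite set of cost functions. An instance
of VCSP($\Gamma$) is a set $V$ of variables with an objective
\[
F(\sigma)=\sum_{i=1}^m w_i f_i(\sigma(s_i)),\qquad \sigma:V\to\Sigma .
\]
Here $f_i\in\Gamma$, the {\em scope} $s_i$ is a tuple of variables, and
$w_i$ is a non-negative integer written in binary. A {\em solution} is a
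map $\sigma$ with $F(\sigma)<\infty$. The task is to find an optimal
solution or to report that there is no solution. If $\Gamma$ consists of
relations, we write CSP($\Gamma$); thus CSP($\Gamma$) is a search
problem unless we say otherwise. We write $\Sigma_v$ for the set of
colors that $v$ takes in solutions.

We write $\Pi\le\Pi'$ if $\Pi$ can be solved by a constant number of
logspace computations, where between two consecutive ones a list of
instances of $\Pi'$ is solved by an oracle. Any correct answers of the
oracle must do. This relation is transitive, and we write
$\Pi\equiv\Pi'$ if it holds in both directions. We use \LL\ (logarithmic
space), \NC\ and \PP\ for search problems as well as decision problems.
All three classes are closed under $\le$, and \PP-hardness refers to
$\le$. {\sc Minimum Cut} is the problem of computing the minimum
capacity of an $(s,t)$-cut in a digraph with binary capacities. It is
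\PP-complete \cite{GSS}.

The {\em closure} $\cl$ is the smallest set of cost functions that
contains $\Gamma$ and the equality relation and is closed under the
following operations:
\begin{itemize}
\item forming a non-negative rational combination of functions, each
applied to an arbitrary tuple of the variables, and adding a rational
constant;
\item minimizing over some of the variables;
\item passing from $f$ to $\Opt f$.
\end{itemize}
In particular, the relations in $\cl$ are closed under intersections,
products and projections. For a non-empty relation $R\in\cl$, let $U(R)$
be the set of functions in $\cl$ with domain $R$. Let $\overline U(R)$
be its linear span in $\mathbb{Q}^R$.

By a {\em polymorphism} of $\Gamma$ we mean an operation on $\Sigma$
that, applied coordinatewise, preserves every relation in $\cl$. For a
set of relations, such as the arc set of a digraph, this is the usual
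notion. The value tables of the $n$-ary polymorphisms form a relation
$T_n$ of arity $|\Sigma|^n$. It lies in $\cl$, being the intersection of
the conditions $t(x_1,\ldots,x_n)\in R$ with $x_1,\ldots,x_n\in R\in\cl$,
of which finitely many suffice.

A function $\ell\in\cl$ is {\em reversible} if it is not constant on its
domain and $-\ell$, taken with the same domain, also lies in $\cl$. Then
$\alpha\ell+\beta\in\cl$ for all rationals $\alpha,\beta$. We say that
$\Gamma$ {\em expresses a product} if there are reversible functions
$\ell,\ell'$ such that $\cl$ contains the function $\ell(x)\ell'(y)$
with domain $\dom\ell\times\dom\ell'$.

\section{Preliminary Results}

The first two lemmas are known in substance \cite{CCJK,KO}. We include
proofs because we need logspace reductions between search problems.

\begin{lemma}\label{closure}
(a) If $\Gamma'\subseteq\cl$ is finite, then
{\rm VCSP}$(\Gamma')\le{}${\rm VCSP}$(\Gamma)$.

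(b) For every $g\in\cl$ and every number $M$, some function obtained
from $\Gamma$ and equality without using $\Opt$ equals $g$ on $\dom g$
and is at least $M$ elsewhere.
\end{lemma}
\pf (a) We treat one operation at a time. For combinations and
minimization, substitute the definition and clear denominators. Equality
constraints are removed by merging variables, which takes logarithmic
space \cite{Rei}. For $\Opt f$, replace each such constraint by $Mf$,
where $M$ is a sufficiently large constant times one plus the total
weight. If the old instance has a solution, the two instances have the
same optimal solutions. So it remains only to check the answer.

(b) Prove the statement for $g$ and $\dom g$ together, by induction on
the construction of $g$. Combinations and minimization are immediate. If
$g'$ serves for $g$, with $M>\min g$, then a large multiple of
$g'-\min g$ serves for $\Opt g$. \qed

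Among the maps $e:\Sigma\to\Sigma$ that send optimal solutions to
optimal solutions in every instance, choose one whose image $\Sigma'$ is
smallest. The restriction $\Gamma'$ of $\Gamma$ to $\Sigma'$ is a {\em
core} of $\Gamma$. Let $\Gamma^c$ be $\Gamma'$ together with the {\em
constants}, that is, the unary relations $\{a\}$ for $a\in\Sigma'$.

\begin{lemma}\label{core}
The unary polymorphisms of $\Gamma'$ are permutations, and
{\rm VCSP}$(\Gamma)\equiv{}${\rm VCSP}$(\Gamma^c)$.
\end{lemma}
\pf Applying $e$ shows that VCSP($\Gamma$) $\equiv$ VCSP($\Gamma'$). If
$h$ is a unary polymorphism of $\Gamma'$, then $h\circ e$ also preserves
optimal solutions. So $h$ is a permutation, and these maps form a group.

Given an instance over $\Gamma^c$, add variables $v_a$, $a\in\Sigma'$,
and require them to form the table of a unary polymorphism of $\Gamma'$.
Replace each constraint $v=a$ by $v=v_a$. If $\sigma$ is optimal for the
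new instance and $h(a)=\sigma(v_a)$, then $h^{-1}\circ\sigma$ is optimal
for the old one. Now apply Lemma \ref{closure}(a). \qed

\begin{lemma}\label{hard}
If $\Gamma$ expresses a product, then {\sc Minimum Cut}
$\le{}${\rm VCSP}$(\Gamma)$.
\end{lemma}
\pf We may scale and shift $\ell$ and $\ell'$ so that each has minimum
$0$ and maximum $1$. Their product stays in $\cl$, since both are
reversible. Take a digraph with capacities $c_{ij}$ and terminals $s,t$.
For each vertex $i$ introduce tuples of variables $x_i,y_i$, and write
$X_i=\ell(x_i)$ and $Y_i=\ell'(y_i)$. For $M>\sum c_{ij}$, consider
\[
\sum_{ij}c_{ij}X_iY_j+
M\Big(1-X_s+X_t+\sum_i(1-X_i-Y_i+2X_iY_i)\Big).
\]
This is an instance over a fixed finite subset of $\cl$. It is affine in
each $X_i$ and each $Y_i$, so its minimum is attained with all of them
in $\{0,1\}$. At such a point the bracket is a non-negative integer. It
vanishes exactly when $X_s=1$, $X_t=0$ and $Y_i=1-X_i$ for all $i$.
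Hence the minimum is the capacity of a minimum cut. \qed

\section{Valued Constraint Languages}

The following theorem is our main result.

\begin{theorem}\label{main}
Let $\Gamma$ be a language whose functions have arity at most $r$, where
$r\ge2$. Let $\Delta$ be the finite set of all relations of arity at
most $r$ in $\langle\Gamma^c\rangle$. If $\Gamma^c$ expresses a product,
then {\sc Minimum Cut} $\le{}${\rm VCSP}$(\Gamma)$, and so
{\rm VCSP}$(\Gamma)$ is \PP-hard. Otherwise,
{\rm VCSP}$(\Gamma)\equiv{}${\rm CSP}$(\Delta)$.
\end{theorem}

By the three lemmas above, only the reduction of VCSP($\Gamma$) to
CSP($\Delta$) remains to be proved. Until the end of its proof, {\em we
assume that $\Gamma$ contains the constants and expresses no product}.
Thus fixing some arguments of a function in $\cl$ gives a function in
$\cl$, and every polymorphism satisfies $t(x,\ldots,x)=x$.

The plan is to compare two choices for a scope by solving smaller
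instances. We first describe the elementary choices. We then show that
the variables not tied to such a choice can all be fixed, at values that
are easy to find, without changing the outcome of the comparison.

A relation $E\in\cl$ is a {\em bond} if it is the domain of a reversible
function $\ell_E$ that is constant on every relation of $\cl$ properly
contained in $E$. We normalize $\ell_E$ to have minimum $0$ and maximum
$1$, and fix $a_E,b_E\in E$ with $\ell_E(a_E)=0$ and $\ell_E(b_E)=1$.
The {\em slope} of a function $u$ on $E$ is $u(b_E)-u(a_E)$.

\begin{lemma}\label{bond}
(a) Every reversible function is non-constant on some bond contained in
its domain.

(b) If a relation in $\cl$ contains two elements of a bond $E$ with
different values of $\ell_E$, then it contains $E$.

(c) If $u\in\cl$ is finite on a bond $E$, then $u$ is an affine function
of $\ell_E$ on $E$.

(d) If $E,E'$ are bonds and $g\in\cl$ is finite on $E\times E'$, then on
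this set $g(x,y)$ is the sum of a function of $x$ and a function of $y$.
\end{lemma}
\pf For (a), take a minimal relation of $\cl$ inside the domain on which
the function is not constant. For (b), intersect the relation with $E$.

For (c), consider the minimizers of $u+\lambda\ell_E$ on $E$. They have
$\ell_E=1$ for very negative $\lambda$, and $\ell_E=0$ for very positive
$\lambda$. So for some rational $\lambda$ they have two different values
of $\ell_E$. By (b), all elements of $E$ are then minimizers.

For (d), apply (c) to each argument. On $E\times E'$ we obtain
\[
g(x,y)=\alpha+\beta\ell_E(x)+\gamma\ell_{E'}(y)
+\kappa\,\ell_E(x)\ell_{E'}(y).
\]
The first three terms can be cancelled within $\cl$. If $\kappa\neq0$,
what remains is the product of the reversible functions $\kappa\ell_E$
and $\ell_{E'}$. \qed

Let $E$ be a bond, and let $R\in\cl$ be a relation of pairs $(x,z)$,
where $x\in E$ and $z$ is a tuple. A value $z$ is {\em free} if
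$(x,z)\in R$ for all $x\in E$. By Lemma \ref{bond}(b), a value $z$ that
occurs in $R$ and is not free determines $\ell_E(x)$.

\begin{lemma}\label{chi}
Let $P$ be the projection of $R$ to $z$. For $z\in P$, put $\chi(z)=0$
if $z$ is free and $\chi(z)=1$ otherwise. Then $\chi\in U(P)$, and
$\chi$ is constant on every bond contained in $P$.
\end{lemma}
\pf We have $\chi(z)=1+\min\ell_E(x)+\min(-\ell_E(x))$, where both
minima are over all $x$ with $(x,z)\in R$. Hence $\chi\in U(P)$.

Suppose that $\chi$ is not constant on a bond $E'\subseteq P$. By Lemma
\ref{bond}(c), the restriction of $1-\chi$ to $E'$ lies in $\cl$. So
does
\[
g(x,x')=\min\{1-\chi(z):\ z\in E',\ (x,z)\in R,\ (x',z)\in R\}.
\]
As $E'$ contains a free value, $g\le1$ on $E\times E$. As it also
contains a value that is not free, $g(x,x)=0$ for some $x$. Choose
$x'\in E$ with $\ell_E(x')\ne\ell_E(x)$. Only free values are related to
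both $x$ and $x'$. Therefore $g(x,x')+g(x',x)=2>g(x,x)+g(x',x')$,
contrary to Lemma \ref{bond}(d). \qed

\begin{lemma}\label{joint}
Let $E$ be a bond, and let $R\in\cl$ consist of triples $(x,z_1,z_2)$
with $x\in E$. If the projections of $R$ to $(x,z_1)$ and to $(x,z_2)$
both have free values, then $R$ has a free value $(z_1,z_2)$.
\end{lemma}
\pf Write $a,b,\ell$ for $a_E,b_E,\ell_E$. We first find a ternary
polymorphism $p$ with
\begin{equation}\label{malt}
p(a,a,b)=b,\qquad p(a,b,b)=a.
\end{equation}
The relation $S=\{(p(a,a,b),p(a,b,b)):p\in T_3\}\subseteq E\times E$
lies in $\cl$. The three projection operations show that it contains
$(a,a)$, $(a,b)$ and $(b,b)$. By Lemma \ref{bond}(b), its second
coordinate ranges over all of $E$, and the value $b$ is free. By Lemma
\ref{chi}, the value $a$ is free too. So $(b,a)\in S$, which gives
(\ref{malt}).

Suppose that $R$ has no free value. Then $h(z_1,z_2)=\ell(x)$ is well
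defined on the projection of $R$ to $(z_1,z_2)$, and both $h$ and $-h$
lie in $\cl$. We claim that
\begin{equation}\label{modular}
h(c,d)+h(c',d')=h(c,d')+h(c',d)
\end{equation}
whenever the four values are finite. Otherwise
$h(\cdot,d')-h(\cdot,d)$ is reversible, and so has non-zero slope on a
bond $E_1$. The function $h(b_{E_1},\cdot)-h(a_{E_1},\cdot)$ then
differs at $d$ and $d'$. So it is reversible too, and has non-zero slope
on a bond $E_2$. By Lemma \ref{bond}(b), $h$ is finite on
$E_1\times E_2$. This contradicts Lemma \ref{bond}(d), and the claim
follows.

By hypothesis, $R$ contains triples $\alpha,\beta$ with first entries
$a,b$ and a common $z_2$. It also contains triples $\alpha',\beta'$ with
first entries $a,b$ and a common $z_1$. Consider the four triples
$p(\alpha',\xi,\eta)\in R$, where $\xi\in\{\alpha,\beta\}$ and
$\eta\in\{\alpha',\beta'\}$. Their entry $z_1$ depends only on $\xi$,
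and their entry $z_2$ only on $\eta$. So (\ref{modular}) gives
\[
\ell(p(a,a,a))+\ell(p(a,b,b))=\ell(p(a,a,b))+\ell(p(a,b,a)).
\]
By (\ref{malt}), the left side is $0$ and the right side is at least
$1$, a contradiction. \qed

Next we construct operations that improve a solution without looking at
the weights. For $t\in T_2$, put $t^*(x,y)=t(y,x)$.

\begin{lemma}\label{omega}
There are a set $\Omega\subseteq T_2$ and positive numbers $\omega_t$,
$t\in\Omega$, with sum $1$, such that

(a) $\sum_{t\in\Omega}\omega_t f(t(x,y))\le f(x)$ for all $f\in\cl$ and
all $x,y\in\dom f$;

(b) if $\delta\in\overline U(T_2)$ has slope $0$ on every bond contained
in $T_2$, then $\delta(t)=\delta(t^*)$ for all $t\in\Omega$.
\end{lemma}
\pf Choose $u_1,\ldots,u_n\in U(T_2)$ that span $\overline U(T_2)$ and
include the functions $t\mapsto f(t(x,y))$ for all $f\in\Gamma$ and
$x,y\in\dom f$. The map $t\mapsto t^*$ permutes the coordinates of
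$T_2$, so we may take this family to be invariant under it. Put
\[
\phi(t)=(u_1(t),\ldots,u_n(t)),\qquad
Q=\operatorname{conv}\phi(T_2)+\mathbb{R}^n_{\ge0}.
\]
Call $t$ {\em extreme} if $\phi(t)$ is a vertex of $Q$. If $t$ is
extreme, then so is $t^*$.

Let $\pi(x,y)=x$. Since $\phi(\pi)\in Q$, some convex combination
$\sum_{t\in\Omega}\omega_t\phi(t)$ of vertices, with positive
coefficients, is at most $\phi(\pi)$ in every coordinate. This gives (a)
for $f\in\Gamma$. The inequality holds for every relation in $\cl$,
because each $t$ is a polymorphism. It is clearly preserved by
non-negative combinations. It is also preserved by minimization: extend
$x$ optimally, and extend $y$ in any way that has finite cost. This
proves (a).

The vertices of $Q$ are connected by bounded edges. Such an edge is the
set of minimizers on $Q$ of a non-negative rational linear form. Hence
its preimage $J$ under $\phi$ is a relation in $\cl$. Neither end of the
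edge is below the other in all coordinates, so along the edge some $u_i$
increases and some $u_j$ decreases. Thus $u_i$ restricted to $J$ is
reversible, and it is non-constant on some bond contained in $J$. The
function $\delta$ is a linear function of $\phi$, so on $J$ it is an
affine function of $u_i$. Its slope on the bond is $0$, so it is
constant on $J$. It follows that $\delta$ has the same value at all
extreme operations, which proves (b). \qed

Let $R\in\cl$ be a non-empty relation. A {\em move} in $R$ replaces
$x\in R$ by $t(x,y)$, where $t\in\Omega$ and $y\in R$. The moves define
a digraph on $R$. We call $x$ {\em stable} in $R$ if it lies in a
terminal strong component of this digraph.

\begin{lemma}\label{stable}
(a) Every $u\in U(R)$ attains its minimum at a stable element.

(b) A projection of a stable element is stable in the corresponding
projection of $R$.

(c) If $\delta\in\overline U(R)$ has slope $0$ on every bond contained
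in $R$, then $\delta$ has the same value at all stable elements.
\end{lemma}
\pf By Lemma \ref{omega}(a), no move leaves the set of minimizers of
$u$. This proves (a). In the same way, no move leaves the set of
minimizers of $u$ within a terminal component. So $u$ is constant on
each terminal component, and the same holds for all functions in
$\overline U(R)$.

For (b), lift a sequence of moves from the projection to $R$, return to
the stable element, and project the returning moves.

For (c), let $x,y$ be stable, and define $e:T_2\to R$ by $e(t)=t(x,y)$.
Then $\delta\circ e\in\overline U(T_2)$. Suppose that it has non-zero
slope on a bond $E\subseteq T_2$. By Lemma \ref{bond}(c), $e(t)$
determines $\ell_E(t)$ for $t\in E$. Minimizing $\pm\ell_E$ over the
fibers of $e$ shows that $\ell_E$ induces a reversible function on
$e(E)$. A proper subrelation of $e(E)$ in $\cl$ pulls back to a proper
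subrelation of $E$ in $\cl$. So $e(E)$ is a bond on which $\delta$ is
not constant, contrary to the hypothesis.

Hence Lemma \ref{omega}(b) applies to $\delta\circ e$. For any
$t\in\Omega$ we obtain
$\delta(x)=\delta(t(x,y))=\delta(t(y,x))=\delta(y)$. \qed

\begin{lemma}\label{find}
Given a satisfiable instance of {\rm CSP}$(\Delta)$, a stable element of
its set of solutions can be found in logarithmic space with one round of
queries to {\rm CSP}$(\Delta)$.
\end{lemma}
\pf For each variable $v$ and color $c$, ask for a solution
$\sigma_{v,c}$ with $v=c$. The answers also give the sets $\Sigma_v$.
For a unary relation $B\in\cl$, consider all compositions of the maps
$x\mapsto t(x,c)$ on $B$, where $t\in\Omega$ and $c\in B$. Fix in
advance a composition $W_B$ whose image is smallest.

Go through the variables $v$ in turn. For each, perform the moves
$\sigma\mapsto t(\sigma,\sigma_{v,c})$ that act on the coordinate $v$ as
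$W_{\Sigma_v}$. The whole sequence $W$ acts coordinatewise. In every
coordinate its image has the smallest possible size, since further
composition cannot increase that size. We output $\sigma=W(\sigma_0)$,
where $\sigma_0$ is any solution. Each coordinate of $\sigma$ is
computed by reading through the sequence while storing one color.

Let $h$ be any sequence of moves. In each coordinate, the image of
$W\circ h\circ W$ is contained in the image of $W$ and is not smaller.
So $W\circ h$ permutes the image of $W$, and $(W\circ h)^{|\Sigma|!}$
fixes $\sigma$. Thus $\sigma$ can be reached from $h(\sigma)$, and
$\sigma$ is stable. \qed

Now fix a satisfiable instance with objective $F$, and a scope $s$. Put
$\mu(x)=\min\{F(\sigma):\sigma(s)=x\}$, so that $\mu\in\cl$. Let
$E\subseteq\dom\mu$ be a bond, and write $a=a_E$ and $b=b_E$. For a set
$Y$ of variables, put
\[
R_Y=\{(\sigma(s),\sigma|_Y):\ \sigma\mbox{ is a solution and }
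\sigma(s)\in E\}.
\]
Let $Z$ be the set of all variables $v$ such that $R_{\{v\}}$ has a free
value. Let $C$ be the set of free values of $R_Z$, and put
\[
g(x,z)=\min\{F(\sigma):\ \sigma(s)=x,\ \sigma|_Z=z\}.
\]

\begin{lemma}\label{slope}
The relation $C$ lies in $\cl$ and is not empty. For every $\zeta$ that
is stable in $C$, we have $\mu(b)-\mu(a)=g(b,\zeta)-g(a,\zeta)$.
\end{lemma}
\pf If $Z$ is empty, then $C$ consists of the empty tuple and there is
nothing to prove. Otherwise, repeated use of Lemma \ref{joint} shows
that $C\ne\emptyset$. Let $P$ and $\chi$ be as in Lemma \ref{chi} for
the relation $R_Z$. Then $C=\Opt\chi\in\cl$. By Lemma \ref{chi} and
Lemma \ref{stable}(a),(c), every stable element of $P$ belongs to $C$.

For large $M$, consider
\[
G(z)=\min_{x\in E}\big(g(x,z)+M\ell_E(x)\big),
\]
which lies in $U(P)$. By Lemma \ref{bond}(c), $\mu$ is an affine
function of $\ell_E$ on $E$, and so is $g(\cdot,z)$ for each $z\in C$.
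Hence $\min G=\mu(a)$, and $G(z)=g(a,z)$ for $z\in C$. The minimum of
$G$ is attained at a stable element of $P$, and thus in $C$. Therefore
$\mu(a)=\min_{z\in C}g(a,z)$. Using $1-\ell_E$ in place of $\ell_E$, we
get the same for $b$.

On $C$, put $\delta=g(b,\cdot)-g(a,\cdot)$. By Lemma \ref{bond}(d),
$\delta$ has slope $0$ on every bond in $C$. By Lemma \ref{stable}(c),
it equals $\delta(\zeta)$ at every stable element of $C$. Both
$g(a,\cdot)$ and $g(b,\cdot)$ attain their minima over $C$ at such
elements. So these minima differ by $\delta(\zeta)$. \qed

\noindent{\bf Proof of Theorem \ref{main}:} We show by induction on $d$
that VCSP($\Gamma$), restricted to instances with $|\Sigma_v|\le d$ for
all $v$, reduces to CSP($\Delta$). The case $d=|\Sigma|$ is the theorem.
The set $\Delta$ contains the constants and the domains of the functions
in $\Gamma$. So one query tells us whether there is a solution, and for
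$d=1$ it returns the only one. Let $d\ge2$, and assume that a solution
exists.

{\bf Step 1: breaking ties.} After a common scaling and shifting, the
finite values of all functions in $\Gamma$ lie in $\{0,\ldots,K-1\}$ for
some constant $K\ge2$. Replace each $w_i$ by $K^mw_i+K^{i-1}$. The added
terms sum to less than $K^m$, so an optimal solution of the new instance
is optimal for the old one. Moreover, the numbers $f_i(\sigma(s_i))$ are
the last $m$ digits of the new cost in base $K$. Hence, for each $i$,
all optimal solutions give $f_i(\sigma(s_i))$ the same value $\theta_i$.
From now on $F$ is the new objective.

{\bf Step 2: computing slopes.} Let $\mu_i$ be the function $\mu$ for
the scope $s_i$. We find $B_i=\dom\mu_i$ by queries. Then we compute the
slope of $\mu_i$ on $E$, in parallel for all $i$ and all bonds
$E\subseteq B_i$, as follows.

A variable belongs to $Z$ exactly when some color for it occurs both in
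a solution with $s_i=a_E$ and in a solution with $s_i=b_E$. So $Z$ is
found by queries. Take two copies of the instance, without costs, and
identify them on $Z$. Impose $s_i=a_E$ in one copy and $s_i=b_E$ in the
other. By Lemma \ref{bond}(b), the solutions of this instance project
onto $C$. So Lemmas \ref{find} and \ref{stable}(b) provide a stable
element $\zeta$ of $C$.

By Lemma \ref{slope}, it remains to solve two instances, in which $Z$ is
fixed to $\zeta$ and $s_i$ is fixed to $a_E$ or to $b_E$. In these
instances a variable of $Z$ has one possible color. For $v\notin Z$, the
possible colors in the two instances form disjoint non-empty subsets of
$\Sigma_v$. Thus every variable has at most $d-1$ possible colors, and
the induction hypothesis applies.

{\bf Step 3: choosing optimal tuples.} Let $x,y$ be stable in $B_i$. By
Lemma \ref{stable}(c), the linear form $u\mapsto u(x)-u(y)$ on
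$\overline U(B_i)$ vanishes whenever all slopes of $u$ do. So it is a
rational linear combination of the slopes. The coefficients depend only
on $B_i$, $x$ and $y$, and come from a fixed finite table. Hence we can
compare $\mu_i(x)$ with $\mu_i(y)$.

By Lemma \ref{stable}(a), these comparisons give the set $N_i$ of stable
elements of $B_i$ that lie in $\Opt\mu_i$. Let $R_i\in\Delta$ be the
smallest relation in $\cl$ containing $N_i$. Then
$R_i\subseteq\Opt\mu_i$.

{\bf Step 4: assembling a solution.} Ask for a map $\tau$ with
$\tau(s_i)\in R_i$ for all $i$. There is one: by Lemma
\ref{stable}(a) some optimal solution is stable, and by Lemma
\ref{stable}(b) it sends each $s_i$ into $N_i$. Each tuple $\tau(s_i)$
occurs in some optimal solution, so $f_i(\tau(s_i))=\theta_i$ for all
$i$. Therefore $\tau$ is optimal.

Step 2 creates $O(m)$ instances of polynomial size, which are solved in
parallel. All other work consists of constantly many rounds of queries,
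table look-ups, and sums, products and comparisons of binary numbers.
The last take logarithmic space. The recursion has depth less than
$|\Sigma|$, so the total number of rounds is constant. \qed

Every problem VCSP($\Gamma$) is polynomial time solvable or \NP-hard
\cite{KKR,Bul,Zhuk}. So each \PP-hard case in this paper is either
\PP-complete or \NP-hard, and the known criteria tell which. For
languages without infinite values, the theorem takes a simple form.

\begin{corollary}
Let all functions in $\Gamma$ be finite-valued. If every function in a
core of $\Gamma$ is a sum of unary functions, then {\rm VCSP}$(\Gamma)$
is in \LL. Otherwise, it is \PP-hard.
\end{corollary}
\pf In the first case we optimize each variable separately. Now suppose
that $\Gamma^c$ expresses no product. Apply Lemma \ref{closure}(b) to
the relation $T_1$ of the core. We get a function $h$ that is $0$ on
$T_1$ and positive elsewhere. It is finite everywhere, because $T_1$
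contains the identity map, and so equality constraints cannot join two
of its arguments. Fix the argument indexed by $b$ to $b$, for all
$b\neq a$. Since $T_1$ consists of permutations, this gives a finite
unary function whose only minimizer is $a$.

Lemma \ref{omega}(a), applied to $\Gamma^c$, now shows that $t(x,y)=x$
for $t\in\Omega$. So all elements of all relations are stable. Let
$f(x,z)$ be a finite-valued function in $\langle\Gamma^c\rangle$, where
$x$ is a single variable. By Lemmas \ref{bond}(d) and \ref{stable}(c),
the slope of $f(\cdot,z)$ on a bond does not depend on $z$. By Lemma
\ref{stable}(c) again, each difference $f(\cdot,z)-f(\cdot,z')$ is
constant. Induction on the arity shows that $f$ is a sum of unary
functions. \qed

\section{From Search to Decision}\label{secsearch}

Theorem \ref{main} uses an oracle that finds solutions, whereas results
on the CSP are usually stated for the decision problem. Fixing the
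variables one after another is not a parallel algorithm. In this section
we shrink all the sets $\Sigma_v$ at once, using Zhuk's strong
subalgebras. The two cases extend the known parallel methods for matroid
bases \cite{KUW} and for 2-SAT \cite{CL}.

A {\em weak near-unanimity} operation has arity at least two and
satisfies $w(y,x,\ldots,x)=w(x,y,\ldots,x)=\cdots=w(x,\ldots,x,y)$. A
{\em Mal'tsev} operation satisfies $p(y,x,x)=p(x,x,y)=y$. A relation
preserved by a Mal'tsev operation is {\em rectangular}: for every
splitting of its coordinates in two, if it contains $(x,z)$, $(x',z)$
and $(x,z')$, then it contains $(x',z')$.

We use the following consequence of the results in
\cite[Section 3]{Strong}. The set $S$ in (ii) is a binary absorbing,
central or PC subuniverse in the terminology of that paper.

\begin{theorem}[Zhuk]\label{zhuk}
Let $B$ be a finite idempotent algebra with at least two elements and
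with a weak near-unanimity term. Then one of the following holds.

(i) There is a proper congruence $\rho$ such that $B/\rho$ is affine,
and so has a Mal'tsev term.

(ii) There is a non-empty proper subuniverse $S$ such that a subdirect
subuniverse of $B^n$ meets $S^n$ whenever each of its projections to two
coordinates meets $S^2$.
\end{theorem}

\begin{theorem}\label{nc}
Let $\Gamma$ and $\Delta$ be as in Theorem \ref{main}, and assume that
$\PP\ne\NC$. Then {\rm VCSP}$(\Gamma)$ is in \NC\ if and only if
$\Gamma^c$ expresses no product and the decision version of
{\rm CSP}$(\Delta)$ is in \NC.
\end{theorem}
\pf Necessity follows from Lemmas \ref{closure}--\ref{hard}. For
sufficiency, by Theorem \ref{main}, we need only find solutions of
CSP($\Delta$) in \NC. The set $\Delta$ contains the constants. It has a
weak near-unanimity polymorphism, since otherwise its decision problem
is \NP-complete under logspace reductions \cite{BJK,MM,LT}. Consider the
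algebra of all polymorphisms of $\Delta$. Its invariant unary and binary
relations are definable from $\Delta$ by intersections, products and
projections, so they belong to $\Delta$.

Take a satisfiable instance. We go through the subuniverses $B$ with
$|B|\ge2$ in order of non-increasing size. For each, we compute the set
$W$ of variables with $\Sigma_v=B$. We then add unary constraints that
keep the instance satisfiable and shrink $\Sigma_v$ for every $v\in W$.
After constantly many stages every $\Sigma_v$ is a singleton, and we can
read off a solution. The solutions project to a subdirect subuniverse of
$B^W$, and we apply Theorem \ref{zhuk} to $B$.

{\bf Case 1:} (i) holds. Enlarging $\rho$, we may assume that $B/\rho$
is simple. Order $W$, and consider solutions on $W$ modulo $\rho$. For
$v\in W$, relate two classes if they occur at $v$ in solutions that
agree modulo $\rho$ on the earlier variables of $W$. This is a reflexive
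invariant relation of a Mal'tsev algebra, and so a congruence.

If it is equality, then the class at $v$ is determined by the earlier
classes. Otherwise it is the full relation. Then, by rectangularity,
every feasible choice of earlier classes allows every class at $v$. We
tell these cases apart, for all $v$ in parallel, by queries on two
copies of the instance joined by $\rho$ at the earlier variables. Now
restrict each variable of the second kind to a fixed class. The instance
remains satisfiable, and every variable in $W$ is confined to one class.

{\bf Case 2:} (ii) holds. Join two variables of $W$ by an edge if no
solution puts both in $S$. Find a maximal independent set of this graph,
which can be done in \NC\ \cite{Luby}, and restrict its variables to
$S$. By (ii), the instance remains satisfiable. Every other variable of
$W$ has a neighbor in the independent set, and so loses all colors in
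$S$. \qed

\section{Digraphs with Possible Loops}\label{secdig}

A language is {\em conservative} if it contains all unary functions with
values in $\{0,1\}$. Its closure then contains all unary cost functions,
including the constants. The problem MinHOMP($H$) is VCSP($\Gamma$) for
the conservative language whose only other member is the arc set of $H$.

An operation is {\em conservative} if it always returns one of its
arguments. A {\em Pixley} operation is a Mal'tsev operation $p$ with
$p(x,y,x)=x$. For such an operation, $p(x,p(x,y,z),z)$ is a majority
operation. So every relation preserved by $p$ is determined by its
projections to at most two coordinates \cite{BP}.

Given an instance, let $N_v(w,c)$ be the set of colors that $v$ takes in
solutions with $w=c$. We call these sets the {\em blocks} at $v$.

\begin{lemma}\label{laminar}
If the set of solutions is preserved by a conservative Pixley operation,
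then any two blocks at the same variable are nested or disjoint.
\end{lemma}
\pf By rectangularity, two blocks $N_v(w,c)$ and $N_v(w,c')$ are equal
or disjoint. Suppose that $x$ lies in both $N_v(u,a)$ and $N_v(w,c)$,
that $y$ lies only in the first, and that $z$ lies only in the second.
Choose $a'$ and $c'$ with $z\in N_v(u,a')$ and $y\in N_v(w,c')$.
Consider the pairs $(\alpha,\gamma)$ such that $N_v(u,\alpha)$ and
$N_v(w,\gamma)$ have a common element in $\{x,y,z\}$. This relation is
preserved by the operation, which is conservative. It contains $(a,c)$,
$(a',c)$ and $(a,c')$ but not $(a',c')$, contrary to rectangularity.
\qed

\begin{theorem}\label{cons}
Let $\Gamma$ be a conservative language. If $\Gamma$ expresses no
product, then {\rm VCSP}$(\Gamma)$ is in \LL. Otherwise, it is \PP-hard.
If all non-unary members of $\Gamma$ are relations, then the first case
occurs exactly when they have a common conservative Pixley polymorphism.

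In particular, {\rm MinHOMP}$(H)$ is in \LL\ if the digraph $H$ has a
conservative Pixley polymorphism, and it is \PP-hard otherwise.
\end{theorem}
\pf Hardness is Lemma \ref{hard}. We may add the constants to $\Gamma$
without changing $\cl$. Represent each color by a unit vector, so that a
relation $R\in\cl$ becomes the vertex set of a polytope. The two ends of
an edge of this polytope are the minimizers on $R$ of a sum of unary
functions, so they form a bond. Thus any two elements of $R$ are joined
by a sequence of two-element bonds in $R$.

Suppose that $\Gamma$ expresses no product. We first construct a Pixley
polymorphism. Applying Lemma \ref{omega}(a) to unary functions gives
$t(x,y)=x$ for $t\in\Omega$, so all elements of all relations are
stable. Regard $x$ and $y$ as the two projections in $T_2$, and let
\[
Q=\{(p(y,x,x),\,p(x,y,x),\,p(x,x,y)):\ p\in T_3\}\subseteq T_2^3 .
\]
This relation lies in $\cl$ and contains $(y,x,x)$, $(x,y,x)$ and
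$(x,x,y)$. Let $R\in\cl$ be the set of first entries that occur in $Q$
with second entry $x$, and also occur with third entry $x$. Then
$x,y\in R$.

Restrict the first entry of $Q$ to a bond in $R$. By Lemma \ref{joint},
some value of the other two entries is free. By Lemmas \ref{chi} and
\ref{stable}(c), all of their values are free. So the elements of the
bond have the same completions in $Q$. Following a sequence of bonds
from $x$ to $y$, we get $(y,x,y)\in Q$ from $(x,x,y)\in Q$. This gives a
Pixley polymorphism. It is conservative, since it preserves all unary
relations.

By the proof of Theorem \ref{main}, it remains to solve CSP($\Delta$) in
logarithmic space, where $\Delta$ is a finite set of relations in $\cl$
containing the constants. The decision version is in \LL. Indeed, a
majority polymorphism puts unsatisfiability in Datalog \cite{FV}. A
Mal'tsev polymorphism then puts it in symmetric Datalog, which is
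contained in \LL\ \cite{DL}. So we can compute all blocks.

Order the variables and the colors, and let $\sigma$ be the
lexicographically first solution. To compute $\sigma(v)$, we scan the
variables $w$ in order. At each moment, let $K_u$ be the set of colors
that a variable $u$ takes in solutions agreeing with $\sigma$ before
$w$. Solutions are determined by binary projections, so by Lemma
\ref{laminar} each $K_u$ is $\Sigma_u$ or a block. We store only $K_v$.

If $K_v$ lies in a single block $N_v(w,c)$, then fixing $w$ does not
change it. Otherwise, the blocks $N_w(v,a)$ with $a\in K_v$ are pairwise
equal or disjoint, and are not all equal. The set $K_w$ meets each of
them and lies in their union. By Lemma \ref{laminar}, it is their union.
So we know its least element $\sigma(w)$, and can update $K_v$. At the
end of the scan, $K_v=\{\sigma(v)\}$. This proves that VCSP($\Gamma$) is
in \LL.

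Finally, let the non-unary members of $\Gamma$ be relations with a
conservative Pixley polymorphism, and suppose that $\Gamma$ expresses a
product. Restrict each factor to a two-element bond on which it is not
constant, and keep one distinguishing coordinate of each bond. We get a
function in $\cl$ on some set $\{a,b\}\times\{c,d\}$ that is not a sum
of unary functions. By Lemma \ref{closure}(b), up to scaling and
shifting, it is the optimal cost of an instance as a function of two
variables $v,w$. We restrict these variables to $\{a,b\}$ and $\{c,d\}$.

Let $Y$ be the set of variables $u$ for which $N_u(v,a)$ and $N_u(v,b)$
are disjoint. Then $v\in Y$ and $w\notin Y$. If $z\notin Y$, then by
rectangularity every $\gamma\in\Sigma_z$ occurs with both colors of $v$.
So, for $u\in Y$, the block $N_u(z,\gamma)$ meets both $N_u(v,a)$ and
$N_u(v,b)$. By Lemma \ref{laminar}, it equals $\Sigma_u$. Hence the set
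of solutions is the direct product of its projections to $Y$ and to the
other variables. All finite costs are unary, so the optimal cost is a
function of $v$ plus a function of $w$. This is a contradiction. \qed

The following construction supplies the Pixley operations that we need.
Take a family of sets of colors that contains all singletons, and in
which any two sets are nested or disjoint. Put $p(x,y,z)=z$ if some set
of the family contains $x$ and $y$ but not $z$, and put $p(x,y,z)=x$
otherwise. This is a conservative Pixley operation. Suppose that some
sets of the family partition a set $B$, and that any set of the family
meeting two of them contains $B$. Then, for $x,y,z\in B$, the part
containing $p(x,y,z)$ is that of $z$ if $x$ and $y$ lie in the same
part, and that of $x$ otherwise.

The {\em bipartite representation} $BG(H)$ has vertices $v_1,v_2$ for
each vertex $v$ of $H$, and an edge $u_1v_2$ for each arc $uv$. Gutin
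and Kim \cite{GK} used it to prove \NP-hardness. It serves for
\PP-hardness too.

\begin{corollary}\label{bg}
If $BG(H)$ contains an induced path on four vertices, then
{\rm MinHOMP}$(H)$ is \PP-hard. If it does not, and $H$ is reflexive or
is an undirected graph w.p.l., then {\rm MinHOMP}$(H)$ is in \LL.
\end{corollary}
\pf There is no such path exactly when the arc set is rectangular. So
the first statement follows from Theorem \ref{cons}. A reflexive
rectangular relation is symmetric. In a symmetric rectangular relation,
each class of vertices with equal neighborhoods is completely joined to
at most one class, possibly itself, and has no other edges. These
classes and the singletons give a Pixley polymorphism. \qed

In particular, all polynomial cases in the classification of reflexive
multipartite tournaments \cite{GK} are \PP-complete. We finish with the
whole class of multipartite tournaments w.p.l., that is, orientations of
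complete $k$-partite graphs, $k\ge2$, with loops added at some vertices.
Let $H_1$ and $H_2$ have vertices $1,2,3$ and arc sets $\{12,13,22,23\}$
and $\{11,12,23\}$, respectively. A {\em blow-up} of a digraph replaces
each loopless vertex by an independent set of copies, which may be
empty.

\begin{theorem}\label{mt}
Let $H$ be a multipartite tournament w.p.l. If $H$ is a blow-up of the
directed cycle $\vec C_3$ or $\vec C_4$, of $H_1$, of $H_2$ or of the
converse of $H_2$, then {\rm MinHOMP}$(H)$ is in \LL. Otherwise, it is
\PP-hard.
\end{theorem}
\pf We use Theorem \ref{cons}. For the cycles, the sets of copies and
the singletons give a Pixley polymorphism. The arc set of a blow-up of
$H_1$ is a direct product, so every conservative operation preserves it.
A blow-up of $H_2$ has the form $v\to O\to X$, with a loop at $v$. Here
we use the singletons and the sets $O$, $\{v\}\cup O$ and $X$. The arcs
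match the parts $\{v\}$ and $O$ of the tails with the parts
$\{v\}\cup O$ and $X$ of the heads, so they are preserved. The same
operation serves for the converse.

Now let $H$ have a Pixley polymorphism. Then its arc set is rectangular,
and so is the relation given by directed walks of length two.

{\bf Case 1:} $H$ is loopless. Rectangularity excludes transitive
triangles. If $k\ge3$, all triangles are therefore cyclic. This forces
$k=3$, and $H$ is a blow-up of $\vec C_3$. Let $k=2$. Two vertices of
one partite set with different out-neighborhoods have disjoint
out-neighborhoods and disjoint in-neighborhoods. So their
out-neighborhoods are complementary in the other partite set. Hence $H$
is a blow-up of $\vec C_4$.

{\bf Case 2:} $H$ has a loop at $v$. Let $I$ and $O$ be the sets of the
other in-neighbors and out-neighbors of $v$, and let $X$ be the rest of
the partite set of $v$. By rectangularity, each vertex of $I$ has
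out-neighborhood $O\cup\{v\}$, and each vertex of $O$ has
in-neighborhood $I\cup\{v\}$. So $I$ and $O$ are independent and
loopless, and $O\to X\to I$. If $X=\emptyset$, then $H$ is a blow-up of
$H_1$.

Let $x\in X$. Passing to the converse if necessary, we may choose
$w\in O$. There are walks of length two from $v$ to $v$ and from $v$ to
$x$. So there is one from $x$ to $v$ exactly when there is one from $x$
to $x$. That is, $I\neq\emptyset$ exactly when $x$ has a loop. Suppose
that both hold, and let $u\in I$. The arcs $wx$, $xx$ and $xu$ force the
arc $wu$, although $uw$ is an arc. Hence $I=\emptyset$, no vertex of $X$
has a loop, and $H$ is a blow-up of $H_2$. \qed

The condition on $BG(H)$ in Corollary \ref{bg} does not suffice for all
digraphs. For the bipartite tournament with arcs $11,12,23,33$, the
graph $BG(H)$ consists of two paths on three vertices, yet
MinHOMP($H$) is \PP-hard by Theorem \ref{mt}.

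\section{Concluding Remarks}

We have shown that a finite valued language either encodes minimum cuts
or is equivalent to a language without costs. For conservative and for
finite-valued languages, this completes the classification into
logspace, \PP-complete and \NP-hard cases. For general languages,
Theorem \ref{nc} leaves exactly the question of which ordinary CSPs can
be decided in \NC. We have not addressed that question.

Our \PP-hardness results need binary weights. If the capacities in Lemma
\ref{hard} are polynomially bounded, then so are all the weights that
the reduction produces. So a language that expresses a product is, with
weights in unary, still at least as hard as computing the size of a
maximum bipartite matching. It would be interesting to know which
polynomial cases are equivalent to that problem when weights are unary.

\end{document}
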